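# On the Set Covering Polytope: Generating All the Irredundant Inequalities with Right-Hand Side at Most k

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng characterized the valid inequalities $\alpha x\ge 2$, $\alpha\in\{0,1,2\}^n$, of the set covering polytope and showed how to obtain any minimal one by lifting. We show how to generate the whole class without redundancy. A system of such inequalities that includes the covering constraints implies the entire class as soon as it implies one explicit inequality for each triplet of its members. Consequently, the irredundant members of the class can be listed in incremental polynomial time. For nonnegative integer coefficients and right-hand sides up to any fixed $k$, sequential lifting lists the irredundant inequalities in incremental quasi-polynomial time. We obtain output-sensitive algorithms for the convex hull of set covering problems whose polytope is defined by such inequalities, and for the vertices of set covering polyhedra with bounded denominators. In contrast, it is NP-complete to decide whether even one inequality $\alpha x\ge2$, $\alpha\in\{0,1,2\}^n$, defines a facet.

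## 1. Introduction

For an $m\times n$ 0-1 matrix $A$, the set covering problem

$$\text{(SC)}\qquad \min\{cx\mid Ax\ge 1,\ x\in\{0,1\}^n\}$$

is a linear program over the polytope

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n\mid Ax\ge1\}.$$

Balas and Ng [4, 5] described its valid inequalities $\alpha x\ge2$ with coefficients in $\{0,1,2\}$. They determined which are minimal and which define facets, and they derived the minimal ones by lifting from three variables. Sánchez-García, Sobrón and Vitoriano [15] treated right-hand side 3.

These results recognize or construct one inequality at a time. They do not say how to obtain the complete system, or how to tell that a given list already implies all the rest. The system can be exponentially large, so the appropriate goal is an algorithm whose work is bounded in terms of its output. A listing algorithm runs in *incremental polynomial time* if it finds the next item, or finds that none remains, in time polynomial in the input size and the number of items already listed.

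Let $S_k$ be the class of valid inequalities $\alpha x\ge\beta$ with $\beta\in\{1,\dots,k\}$ and $\alpha\in\{0,\dots,\beta\}^n$. A member is *irredundant* if it does not follow from $x\ge0$ and the members not proportional to it. We prove the following for arbitrary $A$.

- The irredundant members of $S_2$ can be listed in incremental polynomial time (Theorem 3.2).
- For every $k$, the irredundant members of $S_k$ can be listed so that, once $\ell$ are known, the next takes time $(n\ell)^{O(k^4\log n)}$. The list starts with the undominated rows of $A$ (Theorem 4.5).
- It is NP-complete to decide whether any member of $S_2$ defines a facet. It is also NP-complete to decide whether any member cuts off a given point (Theorem 5.1).

Thus, unless P = NP, the facets of Balas and Ng cannot be listed in time polynomial in the input size and their own number. They can be listed efficiently as part of the irredundant system, even though separation over that system is hard. Whether the bound for fixed $k\ge3$ can be made polynomial remains open.

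The closest earlier work is that of Abdi and Lee [2] and Abdi, Cornuéjols and Lee [1] on clean clutters. In our terms, it gives a polynomial test, using three rows at a time, for whether the rows of $A$ alone imply $S_2$. That test rests on an excluded-minor theorem. To generate the system, one needs a test that still works after cuts have been added, and Theorem 3.1 provides it by a different argument.

Bienstock and Zuckerberg [6] and Fiorini, Huynh and Weltge [10] construct, for fixed $k$, polynomial-size extended formulations that imply $S_k$. These generally imply other inequalities as well, and they do not identify the members of $S_k$ that are needed. The algorithm of Boros et al. [7] lists the minimal integer solutions of a monotone linear system, but here it would need all minimal covers as input.

By blocking duality, our results also bear on vertex enumeration, which is NP-hard for general polyhedra [12]. If $B$ is a 0-1 matrix and $\{y\ge0\mid By\ge1\}$ is integral, its vertices can be listed in output-quasi-polynomial time by the theorem of Fredman and Khachiyan [11]. Corollary 4.7 extends this to bounded denominators.

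Section 2 relates irredundant inequalities to facets. Section 3 treats right-hand side 2, Section 4 treats general $k$, and Section 5 contains the hardness results.

## 2. Minimal and Irredundant Inequalities

Let $N$ be the column index set, with $n\ge2$. We identify a row with its support. Unless stated otherwise, $A$ has at least one row, no row is zero, and no row contains another. A *cover* is a set $T\subseteq N$ that meets every row. Writing $\alpha(T):=\sum_{j\in T}\alpha_j$, the inequality $\alpha x\ge\beta$ is valid if and only if $\alpha(T)\ge\beta$ for every cover $T$.

For a given inequality, put $J_0:=\{j\mid\alpha_j=0\}$. To test membership in $S_k$, it suffices to check that $J_0\cup D$ is not a cover whenever $D\subseteq N\setminus J_0$ and $\alpha(D)<\beta$. Such sets $D$ have fewer than $k$ elements, so the test takes time $mn^{O(k)}$.

If $\alpha x\ge\beta$ is in $S_k$ and $D$ is such a set, then

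$$\sum_{j\notin D}\min\{\alpha_j,\ \beta-\alpha(D)\}\,x_j\ \ge\ \beta-\alpha(D) \tag{2.1}$$

is also in $S_k$.

We say that $\alpha'x\ge\beta$ *dominates* $\alpha x\ge\beta$ if $\alpha'\le\alpha$. A member of $S_k$ is *minimal* if no other member dominates it.

For a finite nonempty set $L$ of inequalities with nonnegative coefficients and positive right-hand sides, define

$$K(L):=\operatorname{conv}\{\alpha/\beta\mid(\alpha x\ge\beta)\in L\}+\mathbf R^n_+.$$

Implication is always understood over $x\ge0$. By linear programming duality, $L$ implies $\alpha x\ge\beta$, where $\beta>0$, if and only if $\alpha/\beta\in K(L)$.

The irredundant members of $S_k$ therefore correspond to the vertices of $K(S_k)$. Let $E_k$ be the set of these inequalities, with proportional ones identified. A subset of $S_k$ implies all of $S_k$ if and only if it contains $E_k$.

**Lemma 2.1.**

*(i) Every inequality of $Ax\ge1$ is in $E_k$, and its multiples by $1,\dots,k$ are minimal.*

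*(ii) If $P_I(A)$ is full dimensional, every facet defining member of $S_k$ is in $E_k$.*

*(iii) If $F\subseteq S_k$ and $S_k$ have the same solutions in $[0,1]^n$, then $|E_k|\le(n+1)^{k-1}|F|$.*

*Proof.* (i) If $\rho$ is a row and $j\in\rho$, then $(N\setminus\rho)\cup\{j\}$ is a cover. Hence every member of $S_k$ with support in $\rho$ is a multiple of the inequality of $\rho$. Only members with support in $\rho$ can dominate that inequality or help to imply it.

(ii) A facet defining inequality of a full dimensional polytope can be a positive combination only of valid inequalities proportional to it.

(iii) Form all the inequalities (2.1) from the members of $F$. There are at most $(n+1)^{k-1}|F|$ of them. Suppose $x\ge0$ satisfies them, and put $x'_j:=\min\{x_j,1\}$.

Given a member of $F$, take $D:=\{j\notin J_0\mid x_j\ge1\}$. Either $\alpha(D)\ge\beta$ or (2.1) applies, and in both cases $\alpha x'\ge\beta$. Thus $x'$ satisfies $S_k$, and so does $x\ge x'$. The inequalities formed therefore include $E_k$. ||

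**Example 2.1.** Take two columns $u,u'$ for each element of a set $U$, and the rows $(U\setminus\{u\})\cup\{u'\}$, $u\in U$. For every $S\subseteq U$ with $|S|\ge3$, the inequality

$$\sum_{u\in S}(x_u+x_{u'})+2\sum_{u\in U\setminus S}x_u\ge2$$

is valid. It is tight at all the pairs $\{u,u'\}$, at the pairs within $S$, and at the latter pairs enlarged by one column $v'$ with $v\notin S$. These covers determine the inequality up to a factor, so it defines a facet. Hence $|E_2|$ can be exponential in $m+n$.

## 3. Inequalities from Triplets

In this section every member of $S_2$ is written with right-hand side 2 and identified with its coefficient vector. In particular, the rows of $A$ are doubled. For a given $\alpha$, let $J_h:=\{j\mid\alpha_j=h\}$, $h=0,1,2$.

The *join* of $\alpha^1,\dots,\alpha^r\in S_2$, not necessarily distinct, is defined by

$$\alpha_j=\begin{cases}2&\text{if }\alpha^i_j=2\text{ for all }i,\\ 0&\text{if }\alpha^i_j=0\text{ for all }i,\\ 1&\text{otherwise.}\end{cases}$$

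The join is valid. Indeed, if $\alpha(T)\le1$, then $T$ meets the support of $\alpha$ in at most one column, and some $\alpha^i$ is at most 1 in that column. Thus $\alpha^i(T)\le1$, and $T$ is not a cover. Applied to rows, the join is Procedure C of [4, 5].

The key result of this section is the following.

**Theorem 3.1.** *Let $L\subseteq S_2$ contain the rows of $A$, and let $J\subseteq N$. Suppose that $L$ implies the join of any three of its members whose supports lie in $J$. Then $L$ implies every member of $S_2$ whose support lies in $J$.*

The proof combines independent samples so as to shrink an error, in the spirit of Valiant's amplification argument [16].

*Proof.* Put $K:=2K(L)$, the set of vectors that are componentwise at least some convex combination of members of $L$. Let $\alpha\in S_2$ have its support in $J$. We show that $\alpha\in K$ by induction on $|J_1|$.

If $|J_1|\le1$, then $J_0\cup J_1$ has weight at most 1 and is not a cover. Some row therefore lies in $J_2$, and its double dominates $\alpha$.

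Let $|J_1|\ge2$, and let $\chi$ be the incidence vector of $J_1$. For distinct $i,j\in J_1$, the induction hypothesis gives $\alpha+e_i\in K$ and $\alpha+e_j\in K$. Averaging shows that $\alpha+\frac12\chi\in K$. Since $K$ is closed, the number

$$\theta:=\min\{\eta\ge0\mid\alpha+\eta\chi\in K\}$$

exists, and $\theta\le\frac12$.

Choose a probability distribution on $L$ whose mean is at most $\alpha+\theta\chi$. Every member with positive probability vanishes on $J_0$, and so has its support in $J$. Draw three members independently, and let $z$ be the expectation of their join. By hypothesis and convexity, $z\in K$. Clearly $z_j=0$ on $J_0$ and $z_j\le2$ on $J_2$.

For $j\in J_1$, let $p$ and $q$ be the probabilities that a single draw has $j$-th coefficient 2 and 0, respectively. The mean of that coefficient is $1+p-q$, so $p-q\le\theta$. Also $p+q\le1$. Therefore

$$z_j-1=p^3-q^3=(p-q)\,\frac{3(p+q)^2+(p-q)^2}{4}\le\frac{13}{16}\,\theta .$$

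For the last step, the left side is nonpositive if $p\le q$, and otherwise $0<p-q\le\theta\le\frac12$.

Thus $\alpha+\frac{13}{16}\theta\chi\in K$. The minimality of $\theta$ forces $\theta=0$. ||

Pairs would not suffice, since the join of two doubled rows is just their average.

If $J$ contains a row, let $\alpha^J$ be the join of all the rows contained in $J$. Then

$$\alpha^J\le\alpha\quad\text{for every }\alpha\in S_2\text{ with support exactly }J. \tag{3.1}$$

To see this, note that $J_0$ is not a cover, so $J$ does contain a row. If $\alpha_j=1$, then $J_0\cup\{j\}$ is not a cover either. Some row in $J$ therefore omits $j$, which gives $\alpha^J_j\le1$.

**Procedure T**

*Step 0.* Let $L$ consist of the rows of $A$.

*Step 1.* Test by linear programming whether $L$ implies the join of each triplet of its members. If it implies them all, stop.

*Step 2.* Among the joins not implied, choose one whose support $J$ has minimum cardinality. Add $\alpha^J$ to $L$ and go to 1.

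**Theorem 3.2.** *Procedure T lists exactly the members of $E_2$, without repetition, in incremental polynomial time.*

*Proof.* Consider an execution of Step 2. By (3.1), $\alpha^J$ dominates the chosen join, so $L$ does not imply $\alpha^J$. By the choice of $J$ and Theorem 3.1, $L$ implies every member of $S_2$ whose support is a proper subset of $J$. In particular, the support of $\alpha^J$ is $J$.

Suppose $\alpha^J$ is redundant. Then $\alpha^J\ge\sum_i\lambda_i\gamma^i$, where $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\gamma^i\in S_2\setminus\{\alpha^J\}$. Every $\gamma^i$ has its support in $J$. Let $\mu$ be the total weight of those with support exactly $J$. By (3.1), each of these is at least $\alpha^J$.

If $\mu=1$, they must all equal $\alpha^J$, a contradiction. If $\mu<1$, subtracting $\mu\alpha^J$ shows that $\alpha^J$ is at least a convex combination of the remaining $\gamma^i$. These have smaller supports and are implied by $L$. Then $L$ implies $\alpha^J$, again a contradiction.

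Hence each iteration adds a new member of $E_2$, and the initial members are in $E_2$ by Lemma 2.1. When the procedure stops, Theorem 3.1 with $J=N$ shows that $L$ implies $S_2$, so $L=E_2$. An iteration solves at most $|L|^3$ linear programs, each of size polynomial in $n$ and $|L|$. ||

**Example 3.1.** Let

$$A=\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\0&1&1&1\end{pmatrix}.$$

A proper subset of $N$ contains at most two rows, so it yields nothing new. The join of the last three rows is

$$x_1+x_2+x_3+x_4\ge2,$$

which cuts off the point $(\frac23,\frac13,\frac13,\frac13)$. Procedure T adds this inequality and stops. It is irredundant in $S_2$ but does not define a facet: it is half the sum of $x_2+x_3+x_4\ge1$ and the valid inequality $2x_1+x_2+x_3+x_4\ge3$.

The next example shows that Theorem 3.2 cannot be obtained by listing all minimal inequalities and discarding the redundant ones.

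**Example 3.2.** Index the columns by pairs $(y,b)$ with $y\in\mathbf F_2^d\setminus\{0\}$ and $b\in\mathbf F_2$. For each $a\in\mathbf F_2^d$, take the row $\{(y,a\cdot y)\mid y\ne0\}$.

A linear function on an affine subspace is either constant or takes both values equally often. Hence the join of a set of rows is the average of the doubled rows in its affine hull. By (3.1), $E_2$ consists of just the $2^d$ rows.

On the other hand, distinct affine subspaces give distinct joins. All these joins are minimal, since every pair $\{(y,0),(y,1)\}$ is a tight cover. Thus there are at least $2^{\lfloor d^2/4\rfloor}=n^{\Omega(\log n)}$ minimal inequalities.

## 4. Sequential Lifting for Right-Hand Sides up to k

We first replace the join by a rule that works for every $k$. For $R\subseteq S_k$, a *candidate of $R$* is a member of $S_k$ whose coefficient vector can be obtained as follows:

1. Take the componentwise maximum of at most $k$ coefficient vectors from $R$. The maximum of no vectors is 0.
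2. Change at most $k$ entries.

All candidates can be listed in time $m\,(kn(|R|+1))^{O(k)}$, by trying every choice and testing validity. A related device is used to dualize hypergraphs with bounded edge size [9].

For $\alpha x\ge\beta$ in $S_k$, let $I(\alpha):=\{j\mid0<\alpha_j<\beta\}$. Each $j\in I(\alpha)$ gives two further members of $S_k$. The *raised* inequality is obtained by replacing $\alpha_j$ with $\beta$. The *reduced* inequality is (2.1) with $D=\{j\}$.

Lemmas 4.1 and 4.3 and Theorem 4.4 below allow zero rows and rows that contain others. They therefore apply to column submatrices of $A$.

**Lemma 4.1.** *A member $\alpha x\ge\beta$ of $S_k$ is dominated by a candidate of $R$ if either of the following holds:*

*(a) $|I(\alpha)|\ge\beta$, and each raised inequality is dominated by a member of $R$;*

*(b) $|I(\alpha)|<\beta$, each reduced inequality is dominated by a member of $R$, and $R$ contains $\beta$ times each inequality of $Ax\ge1$.*

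*Proof.* (a) Choose $D\subseteq I(\alpha)$ with $|D|=\beta$. For $j\in D$, let $\gamma^jx\ge\beta$ be a member of $R$ that dominates the inequality raised at $j$. Define $\alpha'$ to equal $\alpha$ on $D$ and $\max_{j\in D}\gamma^j$ elsewhere. Then $\alpha'\le\alpha$, and $\alpha'\ge\gamma^j$ outside column $j$.

If a cover $T$ contains $D$, then $\alpha'(T)\ge|D|=\beta$. If it omits some $j\in D$, then $\alpha'(T)\ge\gamma^j(T)\ge\beta$. Thus $\alpha'x\ge\beta$ is valid and is a candidate.

(b) Put $D:=I(\alpha)$. Since $J_0$ is not a cover, some row $\rho$ lies in the support of $\alpha$. For $j\in D$, let $\gamma^jx\ge\beta-\alpha_j$ be a member of $R$ that dominates the inequality reduced at $j$.

Define $\alpha'$ to equal $\alpha$ on $D$. Elsewhere, let it be the maximum of the $\gamma^j$ and of $\beta$ times the incidence vector of $\rho$. At most $k$ vectors are used. They all vanish on $J_0$, so $\alpha'\le\alpha$. Moreover, $\alpha'\ge\gamma^j+\alpha_je_j$ for each $j\in D$.

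A cover $T$ contains some $j\in\rho$. If $j\notin D$, then $\alpha'_j=\beta$. If $j\in D$, then $\alpha'(T)\ge\gamma^j(T)+\alpha_j\ge\beta$. Again $\alpha'x\ge\beta$ is a candidate. ||

This already suffices for the minimal inequalities.

**Theorem 4.2.** *The minimal members of $S_k$ can be listed, starting with the multiples of the rows, so that once $\ell$ are known the next takes time $(n\ell)^{O(k)}$.*

*Proof.* Let $R$ be the current list. Suppose some member of $S_k$ is not dominated by a member of $R$. Choose one with the least $\beta$ and, subject to this, the least $|I(\alpha)|$. Its raised and reduced inequalities are all dominated by members of $R$. By Lemma 4.1 a candidate dominates it, and no member of $R$ dominates this candidate.

It therefore suffices to search for a candidate that no member of $R$ dominates. If there is none, the list is complete. Otherwise, lower its coefficients one unit at a time for as long as it stays in $S_k$. The result is a new minimal inequality. ||

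To pass from domination to implication, we use Chvátal rounding with equal multipliers. Let $L$ be a finite set of valid inequalities $bx\ge1$ with $b\in[0,1]^n$, and fix

$$t:=\lceil3k^3\ln(2n)\rceil.$$

For $b^1,\dots,b^t$ from $L$, repetitions allowed, and $\beta\in\{1,\dots,k\}$, form

$$\sum_{j\in N}\left\lceil\frac{\beta k}{(k+1)t}\sum_{i=1}^tb^i_j\right\rceil x_j\ge\beta. \tag{4.1}$$

Let $R(L)$ be the set of these inequalities, so that $|R(L)|\le k|L|^t$. The next lemma uses the sparse approximation method of Althöfer [3] and of Lipton and Young [13]. Its proof also works with any larger $t$, so the same $t$ serves for all column submatrices.

**Lemma 4.3.** *We have $R(L)\subseteq S_k$. Every member of $S_k$ implied by $L$ is dominated by a member of $R(L)$.*

*Proof.* The coefficients in (4.1) lie in $\{0,\dots,\beta\}$. At a cover, the left side is an integer that is at least $\beta k/(k+1)>\beta-1$. Hence (4.1) is valid.

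Suppose $L$ implies $\alpha x\ge\beta$. Choose a distribution on $L$ with mean at most $\alpha/\beta$, and draw $b^1,\dots,b^t$ independently. If $\alpha_j=0$, every $b^i_j$ is zero. Otherwise $\sum_ib^i_j$ has mean at most $\mu_j:=t\alpha_j/\beta$, and $\mu_j\ge t/k$. The Chernoff bound gives

$$\Pr\Big[\sum_ib^i_j>\big(1+\tfrac1k\big)\mu_j\Big]\le\exp\Big(-\frac{\mu_j}{3k^2}\Big)\le\frac1{2n}.$$

Some sample avoids all these events. For that sample, the $j$-th coefficient of (4.1) is at most $\alpha_j$ for every $j$. ||

In particular, $S_k$ has at most $k|E_k|^t$ minimal members. Example 3.2 shows that the factor $\log n$ in this exponent is necessary when $k=2$.

**Theorem 4.4.** *Let $L$ be a finite set of valid inequalities $bx\ge1$, $b\in[0,1]^n$, that contains $Ax\ge1$. Then $L$ implies $S_k$ if and only if it implies every candidate of $R(L)$. For rational $L$, this can be decided in time $(n|L|)^{O(k^4\log n)}$ times a polynomial in the encoding length of $L$.*

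*Proof.* Taking $t$ copies of a row in (4.1) shows that $R(L)$ contains the multiples of the rows by $1,\dots,k$.

Suppose some member of $S_k$ is not implied. Choose one with the least $\beta$ and, subject to this, the least $|I(\alpha)|$. Its raised and reduced inequalities are implied by $L$, so by Lemma 4.3 they are dominated by members of $R(L)$. By Lemma 4.1 a candidate dominates the chosen inequality, and that candidate is not implied.

The converse is immediate, and the time bound follows from the number of candidates. ||

The candidate found by this test need not be irredundant. To obtain an irredundant inequality, we pass to a smaller set of columns and then lift sequentially, as in [5, 14].

For $H\subseteq N$, let $A^H$ be the submatrix with columns $H$, and let $L^H$ be obtained from $L$ by dropping the terms outside $H$. The covers of $A^H$ are the covers of $A$ contained in $H$. Hence a member of $S_k(A)$ restricts to a member of $S_k(A^H)$. Conversely, a member of $S_k(A^H)$ extends to a member of $S_k(A)$ if the other columns are given coefficient $\beta$. Thus $K(S_k(A^H))$ and $K(L^H)$ are the projections of $K(S_k(A))$ and $K(L)$ onto the coordinates in $H$.

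Call $H$ *complete* if these two projections coincide. The empty set is complete, and so is every subset of a complete set. Theorem 4.4 tests completeness.

**Procedure L**

*Step 0.* Let $L$ consist of the rows of $A$.

*Step 1.* If $N$ is complete, stop. Otherwise set $H:=N$ and scan the columns once, deleting a column from $H$ whenever the remaining set is still incomplete.

*Step 2.* Let $C$ be the set of candidates of $R(L^H)$ for the matrix $A^H$. Choose $\alpha x\ge\beta$ in $C$ such that $\alpha/\beta$ is a vertex of $K(L^H\cup C)$ and lies outside $K(L^H)$.

*Step 3.* Give every column of $N\setminus H$ the coefficient $\beta$. Take these columns in any order $j_1,\dots,j_q$, and lower each coefficient in turn to the least nonnegative integer that preserves validity. Add the resulting inequality to $L$ and go to 1.

We can now state the main result of this section.

**Theorem 4.5.** *For every $k$, Procedure L lists exactly the members of $E_k$, without repetition. An iteration takes time $(n|L|)^{O(k^4\log n)}$.*

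*Proof.* After Step 1, $H$ is incomplete and every $H\setminus\{j\}$, $j\in H$, is complete. We first show that

$$K(L^H\cup C)=K(S_k(A^H)). \tag{4.2}$$

Any member of $S_k(A^H)$ with $\alpha_j=\beta$ for some $j$ is implied by $L^H$. Indeed, since $H\setminus\{j\}$ is complete, some convex combination of the normalized members of $L^H$ is at most $\alpha/\beta$ outside column $j$. In column $j$ that combination is at most 1.

Now consider a member of $S_k(A^H)$ that $L^H$ does not imply. By the preceding paragraph, its support is $I(\alpha)$ and all its raised inequalities are implied. If $|I(\alpha)|\ge\beta$, then Lemmas 4.3 and 4.1(a) show that a member of $C$ dominates it. Otherwise it has fewer than $k$ nonzero coefficients and is itself in $C$. This proves (4.2).

Since $H$ is incomplete, the polyhedron (4.2) has a vertex outside $K(L^H)$. That vertex comes from $C$ and can be found by linear programming. Hence Step 2 can be carried out.

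Let $\alpha x\ge\beta$ now denote the result of Step 3. It is not implied by $L$, because its restriction to $H$ is not implied by $L^H$. To prove it irredundant, suppose that

$$\alpha/\beta\ge\sum_i\lambda_ib^i,\qquad\lambda_i>0,\quad\sum_i\lambda_i=1, \tag{4.3}$$

where the $b^ix\ge1$ are normalized members of $S_k(A)$. The restriction of $\alpha/\beta$ to $H$ is a vertex of (4.2), so every $b^i$ agrees with $\alpha/\beta$ on $H$.

Assume that every $b^i$ agrees with $\alpha/\beta$ on $H\cup\{j_1,\dots,j_{h-1}\}$. We claim that $b^i_{j_h}\ge\alpha_{j_h}/\beta$ for every $i$. This is clear if $\alpha_{j_h}=0$. Otherwise, lowering this coefficient by one more unit in Step 3 would have given some cover $T$ a weight below $\beta$. That cover contains $j_h$. It contains no later column, since those columns still had coefficient $\beta$. By integrality, $\alpha(T)=\beta$. The claim now follows from $b^i(T)\ge1$.

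By (4.3), the claimed inequalities are all equalities. Induction on $h$ gives $b^i=\alpha/\beta$ for every $i$, so the new inequality is in $E_k$.

The procedure stops precisely when $L$ implies $S_k$, that is, when $L=E_k$. An iteration uses $n+1$ completeness tests, linear programs over the candidates, and at most $kn$ further validity tests. This gives the time bound. ||

**Corollary 4.6.** *Suppose $P_I(A)$ can be defined by $0\le x\le1$ and $f$ members of $S_k$. Given only $A$ and $k$, a minimal linear description of $P_I(A)$ can be computed in time $(fn^k)^{O(k^4\log n)}$. For $k=2$, it can be computed in time polynomial in $f$ and $n$.*

*Proof.* By Lemma 2.1, $m\le|E_k|\le(n+1)^{k-1}f$. List $E_k$ by Theorem 4.5 or Theorem 3.2, add the bounds, and remove superfluous inequalities by linear programming. ||

**Corollary 4.7.** *Let $B$ be a 0-1 matrix without zero rows, and let $Q(B):=\{y\ge0\mid By\ge1\}$. Let $s$ be the total number of rows of $B$, columns of $B$ and vertices of $Q(B)$.*

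*(i) The vertices $y$ for which $\beta y$ is integral for some $\beta\in\{1,\dots,k\}$ can all be listed in time $s^{O(k^4\log s)}$.*

*(ii) If all vertices of $Q(B)$ are half-integral and the integral ones are given, the others can be listed in incremental polynomial time.*

*Proof.* The integral vertices of $Q(B)$ are the minimal covers of $B$. The algorithm of [11] lists the minimal covers of a matrix in time $\sigma^{O(\log\sigma)}$, where $\sigma$ is the combined size of input and output. Let $A$ have these covers as its rows.

A set covers $A$ if and only if it contains a row of $B$ [8]. Hence, for $b\ge0$, the inequality $bx\ge1$ is valid for $P_I(A)$ if and only if $b\in Q(B)$.

Let $L$ consist of the inequalities given by the vertices of $Q(B)$. These vertices lie in $[0,1]^n$, and $K(L)=Q(B)$. Thus $L$ implies $S_k(A)$. By Lemma 4.3, every minimal member of $S_k(A)$ belongs to $R(L)$, so there are at most $ks^t$ of them. They include all the vertices sought in (i). List them by Theorem 4.2 and test each for being a vertex.

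In case (ii), $K(S_2(A))=Q(B)$, and Theorem 3.2 applies. ||

## 5. The Facets Alone

By Lemma 2.1, Procedure T finds every facet with right-hand side 2 of a full dimensional set covering polytope. By Example 3.1, it may list other inequalities as well. We now show that, unless P = NP, no algorithm can list just these facets in time polynomial in the input size and their number.

**Theorem 5.1.** *The following problems are NP-complete for matrices with at least two 1's in every row.*

*(i) Does some member of $S_2$ define a facet of $P_I(A)$?*

*(ii) Given a rational $x\in[0,1]^n$ with $Ax\ge1$, does $x$ violate some member of $S_2$?*

*Proof.* For these matrices $P_I(A)$ is full dimensional. Validity can be tested in polynomial time, and a facet is certified by $n$ affinely independent tight covers. Hence both problems are in NP. As in Section 3, we write members of $S_2$ with right-hand side 2.

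Take an instance of satisfiability with $r\ge2$ variables and at least one clause, all clauses being nonempty. For each variable $v$, add the clause $u_v:=\{v,\bar v\}$. Let $U$ be the resulting set of clauses, so that $|U|\ge r+1\ge3$. Let $A_0$ have a column for every clause and every literal, and the rows

$$(U\setminus\{u\})\cup\{l\},\qquad u\in U,\ l\in u.$$

For a satisfying assignment, let $\alpha^*$ equal 1 on $U$ and on the true literals, and 0 elsewhere. The support of $\alpha^*$ contains rows, and no column belongs to all of those rows. Hence $\alpha^*x\ge2$ is valid.

*Problem (i).* Let $\mathcal W$ consist of all pairs of clauses and all triplets $\{u_v,v,\bar v\}$. Each $W\in\mathcal W$ covers $A_0$. For each $W$, introduce three new columns $g$, and write $W(g):=W$ for each of them. Let $G$ be the set of new columns. Obtain $A$ from $A_0$ by adding the rows

$$\{g,g'\}\quad(g,g'\in G,\ g\ne g'),\qquad\qquad\{g,j\}\quad(g\in G,\ j\in W(g)).$$

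A cover of $A$ omits at most one $g\in G$, and if it omits $g$ it contains $W(g)$. Both $W(g)\cup G$ and $W(g)\cup(G\setminus\{g\})$ are covers.

Suppose the formula is satisfiable, and extend $\alpha^*$ by zeros on $G$. Let $cx=c_0$ hold at all covers that are tight for $\alpha^*x\ge2$. Comparing $W(g)\cup G$ with $W(g)\cup(G\setminus\{g\})$ gives $c_g=0$. Adding a false literal to a cover $\{u,u'\}\cup G$ shows that $c$ vanishes on the false literals. The pairs in $\mathcal W$ then give $c_u=c_0/2$ for every clause, and the triplets give $c_l=c_0/2$ for every true literal. Thus $c=(c_0/2)\alpha^*$, and $\alpha^*x\ge2$ defines a facet.

Conversely, suppose $\alpha\in S_2$ defines a facet. Its hyperplane is not $x_g=1$, since $x_g\ge1$ is invalid. Nor is it $\sum_{g\in G}x_g=|G|-1$, since $|G|>3$ and $\alpha$ is integral. Hence every $g$ is omitted by some tight cover, and some tight cover contains all of $G$. The latter fact gives $\alpha(G)\le2$.

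For each $W\in\mathcal W$, one of its three columns $g$ therefore has $\alpha_g=0$. A tight cover omitting this $g$ shows that $\alpha(W)+\alpha(G)\le2$. Since $W\cup G$ is a cover,

$$\alpha(W)=2-\alpha(G)\qquad\text{for all }W\in\mathcal W.$$

Applied to the pairs, this gives $2\alpha_u=2-\alpha(G)$ for every clause $u$, so $\alpha(G)$ is 0 or 2. If it were 2, then for any $g$ with $\alpha_g>0$ the cover $W(g)\cup(G\setminus\{g\})$ would have weight less than 2. Therefore

$$\alpha(G)=0,\qquad\alpha_u=1\ \ (u\in U),\qquad\alpha_v+\alpha_{\bar v}=1\ \ \text{for every variable }v.$$

Declare a literal true if its coefficient is 1. For each clause $u$, the set $J_0\cup\{u\}$ has weight 1 and so misses some row. Since $G\subseteq J_0$, that row is $(U\setminus\{u\})\cup\{l\}$ for a true literal $l\in u$. The formula is therefore satisfied.

*Problem (ii).* Use $A_0$ and the point with all coordinates equal to $2/(|U|+r+1)$. Every row has $|U|\ge r+1$ entries, so this point satisfies $A_0x\ge1$. It violates $\alpha x\ge2$ if and only if $\alpha(N)\le|U|+r$. If the formula is satisfiable, $\alpha^*$ has this property.

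Conversely, by (3.1) we may assume that a violated inequality $\alpha$ is a join of rows. If these rows all omitted the same clause, we would have $\alpha(N)\ge2|U|>|U|+r$. Hence the support of $\alpha$ contains $U$.

Let $Z$ be the set of literals in the support, and let $h$ be the number of clauses disjoint from $Z$. Each such clause has coefficient 2, so $\alpha(N)\ge|U|+|Z|+h$. Thus $|Z|+h\le r$. Every variable $v$ contributes at least 1 to $|Z|+h$, through a literal in $Z$ or through the clause $u_v$. It follows that $Z$ contains no complementary literals and meets every original clause. The formula is satisfiable. ||
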